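# Doubly Robust Inference of the Optimal Value in Dimension $n^{1-\delta}$ with Arbitrarily Distributed Prognostic Variables

Claude

*Autonomous unpublished manuscript*

Observational studies of individualized treatment must adjust for many prognostic variables, whose joint distribution is outside the analyst's control. We construct a confidence interval of length $O_p(n^{-1/2})$ for the mean outcome under an optimal treatment regime. It is valid if either of two working models is correct: a generalized linear propensity score model, with a known smooth increasing link and a bounded linear predictor, or a linear model for the baseline outcome. The working models may contain $n^{1-\delta}$ variables for any fixed $\delta>0$. No sparsity, moment, leverage or eigenvalue condition is placed on these variables, and the procedure runs in polynomial time. We assume bounded outcomes, positivity, and a treatment contrast that is linear in at most $n^{1/2-\delta}$ well-conditioned sub-Gaussian effect modifiers and satisfies margin and nondegeneracy conditions. The main step is an estimator of a generalized linear regression function whose bias is below any prescribed power of $1/n$, outside an identified set of vanishing probability. The exponent one in the dimension of the working models cannot be increased. The constants in our bounds grow very quickly as $\delta$ decreases.

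Keywords: optimal treatment regime, optimal value function, double robustness, generalized linear model, bias correction, high dimensions.

## 1. Introduction

A treatment that helps one patient may harm another. An optimal treatment regime (OTR) uses each patient's covariates to choose the treatment with the larger expected outcome [18, 30]. The mean outcome under this regime, called the optimal value, measures what individualized treatment can achieve, and confidence intervals (CIs) for it have been studied in [17, 30]. When treatments are not randomized, such intervals rest on working models for the propensity score and the outcome. A procedure is doubly robust if it remains valid when only one of these models is correct.

Shi, Song, Lu and Zhang [25] asked whether double robustness survives in high dimensions. Assuming a linear treatment contrast, they showed that it does when both working models are fitted with folded-concave penalties. Their theory allows $o(n^{1/3})$ active variables in a logistic propensity score model and $o(\sqrt{n/\log n})$ in the outcome model. It requires eigenvalue conditions, and the limit of the incorrect model must also be sparse with well separated coefficients. For average treatment effects, several of these requirements have been removed [2, 4, 16, 28], but one correct model must still have fewer than about $\sqrt n$ active variables. The black-box theory of [10] has the same threshold.

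Beyond $\sqrt n$ variables, the two working models behave differently. Least squares is conditionally unbiased, so a correct linear outcome model can have dimension proportional to $n$ [5]. A fitted propensity score is nonlinear in the data, and its bias must be corrected. With sub-Gaussian covariates and a well-conditioned information matrix, the corrections in [14, 26] reach dimension about $n^{2/3}$. Proportional dimension has been treated for Gaussian covariates [6, 8, 12]. General higher-order methods [7, 13, 15, 21, 31] rely on bounded derivatives of a functional or on regularity of a design matrix. Results that hold for every covariate distribution are available for discrete covariates, through exact conditioning in the logistic model [24] or comparisons within categories [29]. To our knowledge, no earlier procedure gives $\sqrt n$ inference beyond dimension $\sqrt n$ under a nonlinear propensity score model when both the covariate distribution and the outcome regression are unrestricted.

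We give such a procedure, for dimension $n^{1-\delta}$ and any known smooth increasing link, including the logit and the probit. It is doubly robust and runs in polynomial time. Like [25], we assume positivity, a linear contrast and a margin condition. We also assume bounded outcomes and regularity conditions on the effect modifiers, of which there may be $n^{1/2-\delta}$. The linear contrast lets us discard patients with high leverage without changing the estimand. Some restriction of this kind is necessary. With an unrestricted contrast, a single covariate with many more than $\sqrt n\log n$ categories already prevents $\sqrt n$-consistent estimation of a counterfactual mean [29].

There are two main difficulties. First, the bias of a fitted linear predictor can be small on average and yet concentrate on a few covariate values, where a Taylor expansion about the fit is inaccurate. We avoid that expansion. We run stochastic gradient descent and correct each step using independent runs of the same algorithm, which are corrected in turn. The correction is a contraction in $L^2$, so a tree of bounded depth suffices. Second, removing patients with high leverage can raise the leverage of those who remain. We let the retained set and the preconditioner evolve together, and prove contraction in a norm that changes at each step.

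Several ingredients are standard. We use G-estimation [22], separate samples for the two working models [19], iterate averaging [20] and a $t$-statistic across blocks [11]. Leverage trimming is related to the outlier removal of [9]. Products of independent differences appear in higher-order expansions [21, 31], and our tree recursion is a recursive distributional equation in the sense of [1]. The new elements are the contracting correction and its analysis for arbitrary designs.

Section 2 describes the model. Section 3 gives the inference procedure and its properties. Section 4 constructs the estimators of the working models, and Section 5 shows that the dimension exponent is optimal. Section 6 contains the proofs, and Section 7 discusses limitations.

## 2. Optimal treatment regime

We observe $n$ independent copies of $(X,A,Y)$. Here $X$ collects the baseline covariates, $A\in\{0,1\}$ is the treatment, and larger outcomes $Y$ are preferred. Let $Y^*(0)$ and $Y^*(1)$ be the potential outcomes. Define

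$$\pi(X)=\Pr(A=1|X),\qquad h(X)=\mathrm E(Y|X,A=0),\qquad \tau(X)=\mathrm E(Y|X,A=1)-h(X),$$

and put $e=Y-h(X)-A\tau(X)$. Two known functions of $X$ are given: a vector $W\in\mathbb R^p$ of prognostic variables and a vector $Z\in\mathbb R^q$ of effect modifiers. We also fix constants $B\ge2$ and $0<c\le1/4$, and an infinitely differentiable link $\psi:\mathbb R\to(0,1)$ with $\psi'>0$. The distribution of the data may change with $n$, subject to the following conditions.

(A1.) $Y=Y^*(A)$, and $\{Y^*(0),Y^*(1)\}$ is independent of $A$ given $X$.

(A2.) $|Y|\le B$ and $c\le\pi(X)\le1-c$.

(A3.) $\tau(X)=Z^T\beta_0$. The first entry of $Z$ is one, $\lambda_{\min}(\mathrm EZZ^T)\ge c$, and $\mathrm E\exp\{(u^TZ)^2/B^2\}\le2$ for all unit vectors $u$.

(A4.) $\Pr\{|\tau(X)|\le t\}\le Bt$ for all $t>0$.

(A5.) $\mathrm{Var}(Y|X,A=1)\ge c$ and $\Pr\{\tau(X)>0\}\ge c$.

(A6.) At least one of the following holds almost surely:

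- (P) $\pi(X)=\psi(W^T\alpha_0)$ and $|W^T\alpha_0|\le B$, for some $\alpha_0$;
- (O) $h(X)=W^T\theta_0$, for some $\theta_0$.

Condition (A4) is the margin condition of [25], and (A5) keeps the asymptotic variance away from zero. Nothing is assumed about the distribution of $W$ apart from (A6). Its entries may be heavy-tailed or collinear. The function whose model is incorrect may depend on $X$ in any way compatible with the other conditions.

By (A1), the OTR is $d_0=I\{\tau(X)>0\}$. Writing $t_+=\max(t,0)$, the optimal value is

$$V_0=\mathrm E\{h(X)+\tau(X)_+\}=\mathrm E\{Y+(d_0-A)Z^T\beta_0\}.\tag{2.1}$$

## 3. Doubly robust inference procedure

Section 4 describes an algorithm that takes a regression sample and a link, and returns a retained set and a fitted function with values in a prescribed interval. We use it with $K=2$, and with its parameter $\delta$ set to half of the $\delta$ in Theorem 3.1.

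Divide the data into $b=\lceil\log n\rceil$ blocks, and each block into four folds of size $N=\lfloor n/(4b)\rfloor$. Let $\mathbb P_k$ denote the average over fold $k$. Within a block, proceed as follows.

1. On fold 1, regress $A$ on $W$ with link $\psi$. This gives a set $\mathcal S^\pi$ and a function $\hat\pi$ with values in a fixed compact subinterval of $(0,1)$.
2. On fold 2, regress $(1-A)Y$ on $(1-A)W$ with the identity link. This gives a set $\mathcal S^h$ and a function $\hat h$ with values in $[-B-1,B+1]$.
3. Let $G=I(W\in\mathcal S^\pi\cap\mathcal S^h)$, and evaluate $\hat\pi$ and $\hat h$ at $W$. Set
$$\widehat\Omega=\mathbb P_3\{GA(1-\hat\pi)ZZ^T\},\qquad\widehat\beta=\widehat\Omega^{-1}\,\mathbb P_3\{GZ(A-\hat\pi)(Y-\hat h)\},$$
with $\widehat\beta=0$ if $\widehat\Omega$ is singular.
4. Compute $\widetilde V=\mathbb P_4\{Y+(Z^T\widehat\beta)_+-AZ^T\widehat\beta\}$.

Average $\widetilde V$ over the four cyclic rotations of the folds, and call the result $\widehat V_j$ for block $j$. Let $\widehat V$ and $\widehat\sigma^2$ be the sample mean and sample variance of $\widehat V_1,\dots,\widehat V_b$.

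**Theorem 3.1.** *Fix $0<\delta<1/2$. Suppose that (A1)–(A6) hold, $p\le n^{1-\delta}$ and $q\le n^{1/2-\delta}$. Then*

$$\frac{\sqrt b\,(\widehat V-V_0)}{\widehat\sigma}\xrightarrow{d}N(0,1),\qquad\frac{\widehat\sigma}{\sqrt b}=O_p(n^{-1/2}).$$

*If (P) and (O) both hold, then*

$$\widehat V-V_0=\frac1n\sum_{i=1}^n\Big[h(X_i)+\tau(X_i)_+-V_0+\{1+\mu^T\Omega_0^{-1}Z_i(A_i-\pi(X_i))\}e_i\Big]+o_p(n^{-1/2}),\tag{3.1}$$

*where $\mu=\mathrm E\{(d_0-\pi)Z\}$ and $\Omega_0=\mathrm E\{\pi(1-\pi)ZZ^T\}$.*

The theorem applies to every sequence of distributions satisfying the conditions. Hence $\widehat V\pm z_{\alpha/2}\widehat\sigma/\sqrt b$ has asymptotic coverage $1-\alpha$ uniformly over the model. It takes $O(np^2\log n+nq^2)$ arithmetic operations to compute.

The expansion (3.1) is that of the G-estimation procedure that knows both $\pi$ and $h$. If $\mathrm{Var}(e|X,A)=\sigma^2$ is constant, its variance is

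$$\mathrm{Var}(h+\tau_+)+\sigma^2(1+\mu^T\Omega_0^{-1}\mu)\le\mathrm{Var}(h+\tau_+)+\sigma^2\,\mathrm E\Big(\frac{d_0}{\pi}+\frac{1-d_0}{1-\pi}\Big).$$

The inequality follows from $\mu^T\Omega_0^{-1}\mu\le\mathrm E[(d_0-\pi)^2/\{\pi(1-\pi)\}]$, which is the Cauchy–Schwarz inequality. The right side is the variance of the augmented inverse propensity weighted estimator in [25] when both models are correct.

In the ultrahigh dimensional setting of [25], $W$ and $Z$ can be chosen by screening on an independent sample. By uniformity, the CI remains valid if the chosen variables satisfy the assumptions of Theorem 3.1 with probability tending to one. The screening step may include false positives up to the stated dimensions, and it need not recover anything about the incorrect model. We do not analyze that step here.

## 4. Nearly unbiased estimation of the working models

Consider $N$ independent copies of a pair $(W,R)$ with $|R|\le B$, where $W\in\mathbb R^p$ has an arbitrary distribution $P$. The regression model is

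$$\mathrm E(R|W)=f(W),\qquad f(x)=\psi(x^T\alpha_0),\qquad|W^T\alpha_0|\le B\ \text{ almost surely}.\tag{4.1}$$

In this section $\psi$ is any infinitely differentiable real function with positive derivative. Only its values on $[-B,B]$ enter (4.1). We therefore modify it elsewhere so that it is smooth, affine on each of two half-lines, and satisfies $\kappa\le\psi'\le1/\kappa$ for some $\kappa\in(0,1]$. Let $\mathcal I$ be a compact interval whose interior contains $\psi([-B,B])$.

Given $\delta\in(0,1)$ and $K\ge1$, set

$$\eta=\kappa/4,\qquad\gamma=\kappa^2/2,\qquad\ell=N^{1-3\delta/4},\qquad\varepsilon=N^{-\delta/4},$$

$$D=\Big\lceil\frac{12(K+1)}\delta\Big\rceil,\quad L=\Big\lceil\frac{8(K+1)}\delta\Big\rceil,\quad T=\Big\lceil\frac{8(K+2)\log N}\gamma\Big\rceil,\quad m=\Big\lfloor\frac N{4TD^{L+1}}\Big\rfloor.$$

The data are used in disjoint batches of size $m$. Note that $D$ and $L$ are constants and $mT\asymp N$.

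*Retained sets.* The covariates in $2T+1$ batches form the pilot sample. Let $M_0=\sum W_iW_i^T$, summed over the first pilot batch, and let $\mathcal V$ be its range. All matrices below act on $\mathcal V$. Put $\mathcal S_0=\{x\in\mathcal V:x^TM_0^{-1}x\le1\}$. For $t=0,\dots,2T-1$, let $\widehat\Sigma_t$ be the average of $I(W_i\in\mathcal S_t)W_iW_i^T$ over a new pilot batch, and define

$$M_{t+1}=(1-\gamma)M_t+\gamma\widehat\Sigma_t,\qquad\mathcal S_{t+1}=\{x\in\mathcal S_t:x^TM_{t+1}^{-1}x\le\ell\}.$$

The retained set is $\mathcal S=\mathcal S_{2T}$.

*Correction.* Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. For $z\in\mathbb R^D$, let

$$J_0(z)=\frac12\{\psi'(z_1)-\psi'(z_2)\}(z_1-z_2)-\sum_{r=2}^{D-1}\frac{\psi^{(r)}(z_1)}{r!}\prod_{k=2}^{r+1}(z_k-z_1),$$

$$J(z)=J_0(z)\prod_{k=2}^D\chi\Big(\frac{z_k-z_1}{\varepsilon}\Big).$$

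Applied to independent copies of a concentrated random variable $\zeta$, the function $J$ estimates $\mathrm E\psi(\zeta)-\psi(\mathrm E\zeta)$. It is of second order in the differences of its arguments, so its gradient is small.

*Recursion.* Take a $D$-ary tree of depth $L$ with root $\varnothing$, and write $v1,\dots,vD$ for the children of a node $v$. Each node receives one batch for each time $t=0,\dots,2T-1$. Let $\mathbb P_{v,t}\,g$ be the average of $I(W_i\in\mathcal S_t)g(W_i,R_i)$ over that batch. Starting from $\alpha_0^v=0$, define

$$f_t^v(x)=\psi(x^T\alpha_t^v)-J(x^T\alpha_t^{v1},\dots,x^T\alpha_t^{vD}),\qquad\alpha_{t+1}^v=\alpha_t^v+\eta M_t^{-1}\,\mathbb P_{v,t}[W\{R-f_t^v(W)\}].\tag{4.2}$$

The term $J$ is omitted at the leaves. The estimator $\hat f(x)$ is the point of $\mathcal I$ closest to $T^{-1}\sum_{t=T+1}^{2T}f_t^\varnothing(x)$. The whole construction takes $O(Np^2\log N)$ operations.

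**Theorem 4.1.** *There are constants $C$ and $N_0$, depending only on $(\delta,K,B,\psi,\mathcal I,\chi)$, with the following property. Let $N\ge N_0$ and $p\le N^{1-\delta}$. For every $P$ there is an event $\mathcal E$, determined by the pilot sample, such that $\Pr(\mathcal E^c)\le CN^{-\delta/5}$ and $P(\mathcal S^c)\le CN^{-\delta/5}$ on $\mathcal E$.*

*Suppose also that (4.1) holds, and let $\mathrm E_*$ denote expectation given the pilot sample. On $\mathcal E$, for $P$-almost every $x\in\mathcal S$,*

$$|\mathrm E_*\hat f(x)-f(x)|\le CN^{-K},\qquad\mathrm E_*\{\hat f(x)-f(x)\}^2\le CN^{-\delta/2},\tag{4.3}$$

*and for every $\xi\in L^2(P)$,*

$$\mathrm E_*\Big\{\int_{\mathcal S}\xi\,(\hat f-f)\,dP\Big\}^4\le CN^{-2}\,\|\xi\|_{L^2(P)}^4.\tag{4.4}$$

Thus each fixed linear functional of $f$ on $\mathcal S$ is estimated at the parametric rate with negligible bias, although $f$ itself may be estimable only very slowly.

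## 5. Optimality of the dimension exponent

The next result shows that $\sqrt n$-consistency is impossible when $p/n\to\infty$, even if both working models are correct. It uses a standard mixture argument, as in [23].

**Proposition 5.1.** *Suppose that $\psi(0)=1/2$, $p\ge2$ and $q=1$. There is a constant $c'>0$ such that every estimator $\check V$ satisfies*

$$\sup\Pr\big\{|\check V-V_0|\ge c'\min(1,\sqrt p/n)\big\}\ge1/3,$$

*where the supremum is over distributions satisfying (A1)–(A5), (P) and (O).*

## 6. Technical proofs

Constants $C$ may change from line to line and do not depend on the sample size, the dimensions or the distribution. The sample size is taken sufficiently large. We use two published inequalities.

The first is the matrix Bernstein inequality [27]. If $S_1,\dots,S_m$ are independent, centered, symmetric $p\times p$ matrices with $\|S_i\|\le a$ and $\|\mathrm ES_i^2\|\le v$, then

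$$\Pr\Big(\Big\|m^{-1}\sum_iS_i\Big\|>t\Big)\le2p\exp\{-mt^2/(2v+2at/3)\}.\tag{6.1}$$

The second is the moment form of the Efron–Stein inequality, which follows from [3, Theorem 2] and Jensen's inequality. Let $F$ be a function of independent variables, and let $\Delta_jF$ be its change when the $j$th variable is replaced by an independent copy. For $r\ge2$,

$$\|F-\mathrm EF\|_{L^r}\le C_r\Big\|\Big\{\sum_j(\Delta_jF)^2\Big\}^{1/2}\Big\|_{L^r}.\tag{6.2}$$

### 6.1. Proof of Theorem 4.1

Write $\|u\|_t=(u^TM_tu)^{1/2}$ for vectors and $\|H\|_t=\|M_t^{-1/2}HM_t^{-1/2}\|$ for symmetric matrices. Let $P_tg=\mathrm E\{I(W\in\mathcal S_t)g(W,R)\}$, where the expectation is over a new observation, and let $\Sigma_t=P_t(WW^T)$. Since $\mathcal S_t\subset\mathcal V$, we may replace $\alpha_0$ by its orthogonal projection onto $\mathcal V$.

**Lemma 6.1.** *There is an event $\mathcal E$ with the properties in the first part of Theorem 4.1 on which $\Sigma_t\preceq2M_t$ and $M_{t+1}\preceq2M_t$ for all $t$. On this event, every symmetric matrix $H$ with*

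$$H\succeq\kappa\Sigma_t-(\kappa/4)M_t,\qquad\|H\|_t\le4/\kappa\tag{6.3}$$

*satisfies $\|u-\eta M_t^{-1}Hu\|_{t+1}\le e^{-\gamma/4}\|u\|_t$ for all $u$.*

*Proof.* Add a new observation to the first pilot batch. If it lies outside $\mathcal S_0$, its hat value among the $m+1$ observations exceeds $1/2$. The hat values are exchangeable and sum to at most $p$, so $\mathrm EP(\mathcal S_0^c)\le2p/m$. By Markov's inequality, $P(\mathcal S_0^c)\le N^{-\delta/4}$ except with probability $CN^{-\delta/2}$.

We have $\Sigma_0\preceq M_0$, because $xx^T\preceq M_0$ for $x\in\mathcal S_0$. Suppose that $\Sigma_t\preceq2M_t$. Since $x^TM_t^{-1}x\le\ell$ on $\mathcal S_t$, inequality (6.1) gives $\|\widehat\Sigma_t-\Sigma_t\|_t\le\kappa/4$ except with probability $2p\exp\{-m/(C\ell)\}$. In that case $M_{t+1}\preceq2M_t$, and

$$M_{t+1}\succeq(1-2\gamma)M_t+\gamma\Sigma_t\succeq\Sigma_t/2\succeq\Sigma_{t+1}/2.$$

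This completes the induction. It also gives

$$P(\mathcal S_t\setminus\mathcal S_{t+1})\le\ell^{-1}\mathrm{tr}(M_{t+1}^{-1}\Sigma_t)\le2p/\ell\le2N^{-\delta/4}.$$

Summing over the $O(\log N)$ steps bounds $P(\mathcal S^c)$.

For the last claim, choose coordinates in which $M_t$ is the identity $\mathbf I$. By (6.3),

$$M_{t+1}\preceq(1-3\gamma/4)\mathbf I+\gamma\Sigma_t\preceq(1-\gamma/2)\mathbf I+2\eta H.$$

The matrix on the right commutes with $H$. Each eigenvalue $\lambda$ of $H$ has $\eta\lambda\le1$, and therefore

$$(1-\eta\lambda)^2(1-\gamma/2+2\eta\lambda)\le e^{-2\eta\lambda}e^{-\gamma/2+2\eta\lambda}=e^{-\gamma/2}.\qquad\square$$

For the rest of Section 6.1 we condition on a pilot sample in $\mathcal E$ and assume (4.1). Call a time-$t$ batch *regular* if $\|\mathbb P_{v,t}(WW^T)-\Sigma_t\|_t\le\kappa/4$. Let $Q$ be $P_t$ or the averaging operator of a regular batch. Then $Q(WW^T)\preceq3M_t$, so

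$$\|M_t^{-1}Q(Wg)\|_{t+1}\le C(Qg^2)^{1/2},\qquad Q(W^Tu)^2\le3\|u\|_t^2,\qquad\sup_{x\in\mathcal S_t}|x^Tu|\le\sqrt\ell\,\|u\|_t.\tag{6.4}$$

Moreover, $H=Q(gWW^T)$ satisfies (6.3) whenever $\kappa\le g\le1/\kappa$. The mean value theorem and Lemma 6.1 therefore give

$$\big\|u-u'-\eta M_t^{-1}Q[W\{\psi(W^Tu)-\psi(W^Tu')\}]\big\|_{t+1}\le e^{-\gamma/4}\|u-u'\|_t\quad\text{for all }u,u'.\tag{6.22a}$$

**Lemma 6.2.** *On $\mathbb R^D$ we have $|J|\le C\varepsilon^2$, $\|\nabla J\|\le C\varepsilon$ and $\|\nabla^2J\|\le C$. If $\zeta_1,\dots,\zeta_D$ are independent copies of $\zeta$, then*

$$|\mathrm E\psi(\zeta)-\mathrm EJ(\zeta_1,\dots,\zeta_D)-\psi(\mathrm E\zeta)|\le C\varepsilon^{-D}\,\mathrm E|\zeta-\mathrm E\zeta|^D.$$

*Proof.* Put $d=\max_k|z_k-z_1|$. On the support of $J$ we have $d\le2\varepsilon$. There, $J_0$ and its first two derivatives are $O(\varepsilon^2)$, $O(\varepsilon)$ and $O(1)$. The first claim follows from the product rule. By independence,

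$$\mathrm EJ_0(\zeta_1,\dots,\zeta_D)=-\mathrm E\sum_{r=1}^{D-1}\frac{\psi^{(r)}(\zeta)}{r!}(\mathrm E\zeta-\zeta)^r.$$

By Taylor's theorem, this differs from $\mathrm E\psi(\zeta)-\psi(\mathrm E\zeta)$ by at most $C\,\mathrm E|\zeta-\mathrm E\zeta|^D$. Finally,

$$|J-J_0|\le C(d^2+d^{D-1})I(d>\varepsilon)\le C(d/\varepsilon)^D.\qquad\square$$

We compare (4.2) with a reference process that starts at the true parameter and has no leaves. Extend the tree to infinite depth, giving the new nodes independent auxiliary batches. Write $\psi=\bar\psi+\omega$, where $\bar\psi$ is smooth, has compact support and equals $\psi$ on $[-B-1,B+1]$. Set $a_0^v=\alpha_0$ and

$$g_t^v(x)=\psi(x^Ta_t^v)-J_t^v(x),\qquad J_t^v(x)=J(x^Ta_t^{v1},\dots,x^Ta_t^{vD}),$$

$$a_{t+1}^v=a_t^v+\eta M_t^{-1}\Big(\mathbb P_{v,t}[W\{R-\bar\psi(W^Ta_t^v)+J_t^v(W)\}]-P_t[W\omega(W^Ta_t^v)]\Big).\tag{6.5}$$

Each $a_t^v$ depends on finitely many batches, all from times before $t$. Its distribution does not depend on $v$, and $a_t^{v1},\dots,a_t^{vD}$ are independent. We write $a_t=a_t^\varnothing$ and $g_t=g_t^\varnothing$.

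The expression in large parentheses in (6.5) equals $P_t[W\{f(W)-\psi(W^Ta_t^v)\}]$ plus averages of $W$ times bounded functions. Hence (6.22a) gives the deterministic bound

$$\|a_t^v-\alpha_0\|_t\le C\sqrt\ell.\tag{6.6}$$

**Lemma 6.3.** *For each fixed $r\ge2$, each $t\le2T$ and each $x\in\mathcal S_t$,*

$$\|x^T(a_t-\mathrm Ea_t)\|_{L^r}\le C_rN^{-\delta/3}.\tag{6.7}$$

*Let $\bar g=T^{-1}\sum_{t=T+1}^{2T}g_t$ and $F=\int_{\mathcal S}\xi\bar g\,dP$. Then $\|F-\mathrm EF\|_{L^4}\le CN^{-1/2}\|\xi\|_{L^2(P)}$.*

*Proof.* Only nodes of depth at most $2T+1$ matter, and there are $N^{O(1)}$ of them. Attach an independent copy to each of their observations. Let $\mathcal H$ be the event that all their batches and copied batches are regular, and that

$$\big\|(\mathbb P_{v,t}-P_t)\{\bar\psi'(W^Ta_t^v)WW^T\}\big\|_t\le\kappa/4$$

for all these nodes and all $t<2T$. Each time-$t$ batch is independent of $a_t^v$. By (6.1), $\Pr(\mathcal H^c)\le N^{O(1)}\exp\{-m/(C\ell)\}$, which is smaller than every power of $1/N$. In view of (6.6), the complement of $\mathcal H$ contributes negligibly to (6.2). We work on $\mathcal H$.

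Fix a time $s$, and let $j$ range over the observations in all time-$s$ batches. For $t>s$, define

$$\nu_t=\max_v\max_j\|\Delta_ja_t^v\|_t,\qquad\lambda_t=\max_v\sup_{\sum_jy_j^2\le1}\Big\|\sum_jy_j\Delta_ja_t^v\Big\|_t,$$

where $v$ ranges over nodes of depth at most $2T+1-t$.

The vector $\Delta_ja_{s+1}^v$ vanishes unless $j$ belongs to the batch of $v$. In that case it equals $\eta m^{-1}M_s^{-1}(W_j'\rho_j'-W_j\rho_j)$, where $W_j'$ is the copy. The factors $\rho_j$ and $\rho_j'$ are bounded and vanish when the corresponding covariate is outside $\mathcal S_s$. Regularity gives

$$\nu_{s+1}\le C\sqrt\ell/m,\qquad\lambda_{s+1}\le C/\sqrt m.$$

For $t>s$, expand (6.5) about the unperturbed iterates:

$$\begin{aligned}\Delta_ja_{t+1}^v={}&(\mathbf I-\eta M_t^{-1}H)\Delta_ja_t^v+\eta M_t^{-1}\sum_{k=1}^D\mathbb P_{v,t}\{(\partial_kJ)WW^T\}\,\Delta_ja_t^{vk}\\&+\eta M_t^{-1}\{\mathbb P_{v,t}(Wr_j)+P_t(Wr_j')\}.\end{aligned}\tag{6.8}$$

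Here

$$H=P_t\{\psi'(W^Ta_t^v)WW^T\}+(\mathbb P_{v,t}-P_t)\{\bar\psi'(W^Ta_t^v)WW^T\}$$

satisfies (6.3). The remainders obey $|r_j|+|r_j'|\le Cd_j^2$, where

$$d_j(x)^2=(x^T\Delta_ja_t^v)^2+\sum_{k=1}^D(x^T\Delta_ja_t^{vk})^2.$$

For $Q\in\{\mathbb P_{v,t},P_t\}$, the definitions and (6.4) give

$$Qd_j^2\le C\nu_t^2,\qquad\sup_{\mathcal S_t}d_j^2\le C\ell\nu_t^2,\qquad\sup_{\mathcal S_t}\sum_jd_j^2\le C\ell\lambda_t^2.$$

Consequently $Qd_j^4\le C\ell\nu_t^4$. If $\sum_jy_j^2\le1$, the Cauchy–Schwarz inequality also gives

$$Q\Big(\sum_j|y_j|d_j^2\Big)^2\le Q\Big\{\Big(\sum_jy_j^2d_j^2\Big)\Big(\sum_jd_j^2\Big)\Big\}\le C\ell\nu_t^2\lambda_t^2.\tag{6.9}$$

Apply Lemma 6.1 to the first term of (6.8), Lemma 6.2 to the second, and (6.4) with these bounds to the third. We obtain

$$\nu_{t+1}\le(e^{-\gamma/4}+C\varepsilon+C\sqrt\ell\,\nu_t)\nu_t,\qquad\lambda_{t+1}\le(e^{-\gamma/4}+C\varepsilon+C\sqrt\ell\,\nu_t)\lambda_t.$$

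Since $\sqrt\ell\,\nu_{s+1}\le C\ell/m\to0$, induction shows that

$$\nu_t\le Ce^{-\gamma(t-s)/8}\sqrt\ell/m,\qquad\lambda_t\le Ce^{-\gamma(t-s)/8}/\sqrt m.\tag{6.10}$$

For $x\in\mathcal S_t$, the time-$s$ observations contribute at most $\ell\lambda_t^2$ to $\sum_j(\Delta_jx^Ta_t)^2$. The total over $s$ is at most $C\ell/m\le CN^{-2\delta/3}$. Now (6.2) proves (6.7).

Expanding $g_t$ in the same way and using (6.9), we find that $\sum_jy_j\Delta_jg_t$ has $L^2(P_t)$ norm at most $C\lambda_t$ whenever $\sum_jy_j^2\le1$. By duality and (6.10), the time-$s$ observations satisfy

$$\Big\{\sum_j(\Delta_jF)^2\Big\}^{1/2}\le\frac{C\|\xi\|_{L^2(P)}}{T}\sum_{t>s}\lambda_t\le\frac{C\|\xi\|_{L^2(P)}}{T\sqrt m}.$$

Square this bound and sum over the $2T$ values of $s$. The result is at most $C\|\xi\|_{L^2(P)}^2/N$, and (6.2) finishes the proof. $\square$

*Bias of the reference process.* Lemma 6.2 and (6.7), with $r=D$, show that for $x\in\mathcal S_t$,

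$$|\mathrm Eg_t(x)-\psi(x^T\mathrm Ea_t)|\le CN^{-\delta D/12}\le CN^{-K-1}.$$

Taking expectations in (6.5) gives

$$\mathrm Ea_{t+1}=\mathrm Ea_t+\eta M_t^{-1}P_t[W\{f(W)-(\mathrm Eg_t)(W)\}].$$

By (6.4) and (6.22a),

$$\|\mathrm Ea_{t+1}-\alpha_0\|_{t+1}\le e^{-\gamma/4}\|\mathrm Ea_t-\alpha_0\|_t+CN^{-K-1}.$$

Since $a_0=\alpha_0$, the left side is at most $CN^{-K-1}$ for all $t$. Combining this with (6.7) and $|J|\le C\varepsilon^2$, we have, for $x\in\mathcal S_t$,

$$|\mathrm Eg_t(x)-f(x)|\le CN^{-K},\qquad\|x^T(a_t-\alpha_0)\|_{L^r}+\|g_t(x)-f(x)\|_{L^r}\le C_rN^{-\delta/3}.\tag{6.11}$$

*Comparison with the algorithm.* The update (6.5) has the form (4.2), with $g_t^v$ in place of $f_t^v$, apart from the extra term

$$\iota_t^v=\eta M_t^{-1}(\mathbb P_{v,t}-P_t)\{W\omega(W^Ta_t^v)\}.$$

If $|x^T\alpha_0|\le B$, then $|\omega(x^Tu)|\le C|x^T(u-\alpha_0)|^r$ for every $r\ge1$. Thus (6.11) gives $\mathrm E\|\iota_t^v\|_{t+1}\le C_r\sqrt\ell\,N^{-r\delta/3}$. Take $r$ large. With probability at least $1-CN^{-4K}$, all batches used by the algorithm are regular and $\|\iota_t^v\|_{t+1}\le N^{-K-1}$ at all its nodes and times.

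On this event, let $\phi_t^{(l)}$ be the maximum of $\|\alpha_t^v-a_t^v\|_t$ over nodes of depth $l$. By (6.4), (6.22a) and Lemma 6.2,

$$\phi_{t+1}^{(l)}\le e^{-\gamma/4}\phi_t^{(l)}+C\varepsilon\phi_t^{(l+1)}+N^{-K-1}\quad(l<L),\qquad\phi_{t+1}^{(L)}\le e^{-\gamma/4}\phi_t^{(L)}+C.$$

Hence $\Phi_t=\sum_{l=0}^L\varepsilon^{l/2}\phi_t^{(l)}$ satisfies

$$\Phi_{t+1}\le(e^{-\gamma/4}+C\varepsilon^{1/2})\Phi_t+C\varepsilon^{L/2}+CN^{-K-1}\le e^{-\gamma/8}\Phi_t+CN^{-K-1}.$$

Initially, $\Phi_0\le C(\alpha_0^TM_0\alpha_0)^{1/2}\le CB\sqrt m$. The choice of $T$ then gives $\Phi_t\le CN^{-K-1}$ for $t\ge T$. For these $t$ and all $x\in\mathcal S$,

$$|f_t^\varnothing(x)-g_t(x)|\le C\sqrt\ell\,(\phi_t^{(0)}+\varepsilon\phi_t^{(1)})\le CN^{-K}.$$

Finally, suppose that $x\in\mathcal S$ and $|x^T\alpha_0|\le B$. Then $f(x)$ is at a fixed positive distance from the complement of $\mathcal I$. By (6.11) with $r$ large, projecting $\bar g(x)$ onto $\mathcal I$ changes it by at most $CN^{-K}$ in $L^4$. The projection is bounded and 1-Lipschitz, so

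$$\|\hat f(x)-\bar g(x)\|_{L^4}\le CN^{-K}.$$

Together with (6.11), this proves (4.3). Together with (6.11), Lemma 6.3 and Minkowski's inequality, it proves (4.4). $\square$

### 6.2. Proof of Theorem 3.1

Consider one rotation in one block. In this subsection $\mathbb P$ denotes expectation over a new observation, with all fitted quantities held fixed. We have $p\le N^{1-\delta/2}$, so Theorem 4.1 applies. Let $\mathcal E$ be the intersection of its events for folds 1 and 2. Then $\Pr(\mathcal E^c)\le CN^{-\delta/10}$. By positivity, $\mathbb P(1-G)\le CN^{-\delta/10}$ on $\mathcal E$.

Define a $\sigma$-field $\mathcal F$, a function $\pi^\dagger$ and an error $\mathcal R$ as follows.

- If (P) holds, let $\mathcal F$ be generated by fold 2 and the pilot sample of fold 1. Put $\pi^\dagger=\pi$ and $\mathcal R=\hat\pi-\pi$.
- Otherwise, let $\mathcal F$ be generated by fold 1 and the pilot sample of fold 2. Put $\pi^\dagger=\hat\pi$ and $\mathcal R=\hat h-h$.

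On $\mathcal E$, every $\mathcal F$-measurable function $\zeta$ of $X$ satisfies

$$|\mathrm E\{\mathbb P(G\zeta\mathcal R)|\mathcal F\}|\le CN^{-2}(\mathbb P\zeta^2)^{1/2},\qquad\mathrm E[\{\mathbb P(G\zeta\mathcal R)\}^4|\mathcal F]\le CN^{-2}(\mathbb P\zeta^2)^2.\tag{6.12}$$

In the first case this follows from Theorem 4.1, taking $\xi$ to be the conditional mean of $G\zeta$ given $W$. In the second case, (O) implies (4.1) for the pair $((1-A)W,(1-A)Y)$. We then take $\xi$ to be the conditional mean of $(1-A)G\zeta/(1-\pi)$ given $(1-A)W$.

*Linearization.* Let $\Omega=\mathbb P\{G\pi(1-\pi^\dagger)ZZ^T\}$, which is $\mathcal F$-measurable. By (A3) and the Cauchy–Schwarz inequality, $\|\mathbb P\{(1-G)ZZ^T\}\|\le CN^{-\delta/20}$ on $\mathcal E$. Hence $\|\Omega^{-1}\|\le C$, and $a=\Omega^{-1}\mu$ has bounded norm. When $\widehat\Omega$ is invertible,

$$\widehat\beta-\beta_0=\widehat\Omega^{-1}U,\qquad U=\mathbb P_3\{GZ(A-\hat\pi)(h-\hat h+e)\}.$$

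Given folds 1 and 2, the mean of $U$ is $\mathbb P\{GZ(\pi-\hat\pi)(h-\hat h)\}$. Each of its linear combinations has the form in (6.12). The centered part of $U$ is an average of independent terms, and its linear combinations with bounded coefficient norm have summands with bounded fourth moments. Thus, on $\mathcal E$,

$$|\mathrm E(a^TU|\mathcal F)|\le CN^{-2},\qquad\mathrm E\{(a^TU)^4|\mathcal F\}\le CN^{-2},\qquad\mathrm E(\|U\|^2|\mathcal F)\le Cq/N.\tag{6.13}$$

The same reasoning applies to

$$\widehat\Omega-\Omega=(\mathbb P_3-\mathbb P)\{GA(1-\hat\pi)ZZ^T\}+\mathbb P\{G\pi(\pi^\dagger-\hat\pi)ZZ^T\}.$$

Writing $\|\cdot\|_F$ for the Frobenius norm, it gives

$$\mathrm E\{\|(\widehat\Omega-\Omega)a\|^2|\mathcal F\}\le Cq/N,\qquad\mathrm E(\|\widehat\Omega-\Omega\|_F^2|\mathcal F)\le Cq^2/N.$$

Let $\mathcal G$ be the part of $\mathcal E$ on which $\|\widehat\Omega-\Omega\|\le\lambda_{\min}(\Omega)/2$. Then $b\Pr(\mathcal G^c)\to0$. On $\mathcal G$, the error $\Delta=\widehat\beta-\beta_0$ satisfies $\|\Delta\|\le C\|U\|$ and

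$$|\mu^T\Delta-a^TU|\le C\|(\widehat\Omega-\Omega)a\|\,\|U\|.$$

Put $\varphi=Y+(d_0-A)\tau=h+\tau_++e$. By (2.1),

$$\widetilde V-V_0=(\mathbb P_4-\mathbb P)\varphi+\mu^T\Delta+(\mathbb P_4-\mathbb P)\{(d_0-A)Z^T\Delta\}+\mathbb P_4\{(Z^T\widehat\beta)_+-d_0Z^T\widehat\beta\}.$$

Given $\Delta$, the third term has mean absolute value at most $C\|\Delta\|/\sqrt N$. The summand in the fourth term lies between zero and $|Z^T\Delta|I(|\tau|\le|Z^T\Delta|)$. Split according to whether $|Z^T\Delta|$ exceeds $C\|\Delta\|\sqrt{\log n}$. Conditions (A3) and (A4) then bound its conditional mean by $C\|\Delta\|^2\log n+C\|\Delta\|/n$. Therefore

$$\Lambda=(\mathbb P_4-\mathbb P)\varphi+I(\mathcal E)\,a^TU\quad\text{satisfies}\quad\mathrm E\{I(\mathcal G)|\widetilde V-V_0-\Lambda|\}\le\frac{Cq\log n}{N}.$$

Let $\Lambda_j$ be the average of $\Lambda$ over the rotations in block $j$. Since $bq\log n/N=o(n^{-1/2})$, a union bound and (6.13) give

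$$\max_{j\le b}|\widehat V_j-V_0-\Lambda_j|=o_p(n^{-1/2}),\qquad|\mathrm E\Lambda_j|\le CN^{-2},\qquad\mathrm E\Lambda_j^4\le CN^{-2}.\tag{6.14}$$

*Nondegeneracy.* Let $S=\sum_iA_ie_i/\mathrm{Var}(Y_i|X_i,A_i=1)$, summed over the block. Then $\mathrm ES=0$, and $\mathrm ES^2\le CN$ by (A5). We compute $\mathrm E(\Lambda S)$ by splitting $S$ into folds.

Folds 1 and 2 contribute zero, because $\Lambda$ does not use their treated outcomes. Fold 4 contributes $\mathrm EA$. Fold 3 contributes

$$\mathrm E\big[I(\mathcal E)\,a^T\mathbb P\{G\pi(1-\hat\pi)Z\}\big]=\Pr(\mathcal E)\,\mathrm E(d_0-A)+O(N^{-2}).$$

Here we used (6.12), the identity $a^T\Omega=\mu^T$, and the fact that the first entry of $Z$ is one. Hence $\mathrm{Cov}(\Lambda_j,S)=\mathrm Ed_0+o(1)\ge c/2$. The Cauchy–Schwarz inequality and (6.14) now show that $\mathrm{Var}(\Lambda_j)\asymp1/N$.

The $\Lambda_j$ are independent and identically distributed with bounded kurtosis, and $b\to\infty$. Lyapunov's theorem applies to their mean, and their sample variance divided by $\mathrm{Var}(\Lambda_1)$ tends to one in probability. Since $bN\asymp n$, (6.14) proves the first assertion.

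*Both models correct.* Put $a^*=\Omega_0^{-1}\mu$. On $\mathcal E$ we have $\|a-a^*\|\le CN^{-\delta/20}$. This and (4.3), applied to both fits, give

$$\mathrm E\,\mathbb P\big\{I(\mathcal E)\,G\,a^TZ(A-\hat\pi)(h-\hat h+e)-a^{*T}Z(A-\pi)e\big\}^2\to0.$$

Also, (6.12) and (4.3) give

$$\mathrm E\big[I(\mathcal E)\,\mathbb P\{G\,a^TZ(\pi-\hat\pi)(h-\hat h)\}\big]^2\le\frac CN\,\mathrm E\big[I(\mathcal E)\,\mathbb P\{G(a^TZ)^2(h-\hat h)^2\}\big]=o(N^{-1}).$$

Thus $I(\mathcal E)a^TU-\mathbb P_3\{a^{*T}Z(A-\pi)e\}$ has second moment $o(N^{-1})$ and mean $O(N^{-2})$. Its average over the rotations and the independent blocks is $o_p(n^{-1/2})$. Each observation in a block serves once in fold 3 and once in fold 4, and fewer than $4b$ observations are unused. Together with (6.14), this proves (3.1). $\square$

### 6.3. Proof of Proposition 5.1

Let $k=\lfloor p/2\rfloor$, and let $X=(j,s)$ be uniform on $\{1,\dots,k\}\times\{-1,1\}$. Take $Z=1$, and let $W$ be the vector of category indicators, padded with a zero if necessary. Draw independent uniform signs $u_1,\dots,u_k$, and put $u=su_j$.

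Write $a=2A-1$ and $Y=A+y$ with $y\in\{-1,1\}$. For a small $\rho\le1/4$, consider the following two conditional distributions of $(a,y)$ given $X$:

$$Q_0=\tfrac14(1+\rho au)(1+yu/2),\qquad Q_1=\tfrac14(1+yu/2+\rho ay/2).$$

Under $Q_0$ we have $\pi=(1+\rho u)/2$, $\tau=1$ and $V_0=1$. Under $Q_1$ we have $\pi=1/2$, $\tau=1+\rho$ and $V_0=1+\rho/2$. Both working models are saturated, and all the required conditions hold when $\rho$ is below a constant depending on $\psi$ and $B$.

Reveal $u_j$ for each index $j$ that occurs at least twice in the sample. Given these signs and the covariates, the observations are independent. Since $Q_0-Q_1=\rho au/4$, an observation with an unrepeated index has the same distribution under both mixtures. Every other observation contributes at most $3\rho^2$ to the Kullback–Leibler divergence, and their expected number is at most $n^2/k$.

Take $\rho=c_1\min(1,\sqrt k/n)$ with $c_1$ small. By Pinsker's inequality, the total variation distance between the mixtures is at most $1/3$. Le Cam's two-point argument completes the proof. $\square$

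## 7. Discussion

Under a linear contrast and the other conditions of Section 2, doubly robust inference for the optimal value is possible in polynomial time with $n^{1-\delta}$ prognostic variables of arbitrary distribution. The limits of $n^{1/3}$ and $n^{1/2}$ on the active dimensions of the working models in [25] are therefore not intrinsic to the problem.

The result concerns rates and does not yet give a practical method. The tree has about $D^L$ nodes, which is enormous for small $\delta$, and the procedure requires $B$ and $\delta$ to be specified. Our conditions also do not contain those of [25], which allow unbounded outcomes and include variable selection. The exact boundary between $p=n^{1-\delta}$ and $p\asymp n$ remains undetermined here, and we make no optimality claim for the number of effect modifiers. Sharing runs between branches of the tree might reduce the constants and narrow this gap. An extension to studies with several treatment stages would also be useful.
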